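# One Random Start and Õ(s²) Channels Suffice for Manifold Gradient Descent in Multi-Channel Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-channel sparse blind deconvolution asks for a filter of length $n$, given its circulant convolutions with $p$ unknown sparse inputs. Shi and Chi proved that manifold gradient descent with restarts solves this problem from $\tilde O(\kappa^8n^{4.5})$ channels at constant input density, where $\kappa$ is the condition number of the filter. We prove that the same iteration, started once at random, succeeds from $\tilde O(s^2)$ channels in $\tilde O(s)$ steps, where $s$ is the expected number of nonzero entries of an input. The guarantee does not involve $\kappa$, and for given $s$ it involves $n$ only through logarithms. In particular, plain gradient descent can work with far fewer channels than unknowns. The proof expands the whole trajectory to logarithmic order in the empirical distribution of the channels, and controls every term through the random signs of the initialization.

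## 1 Introduction

Seismic traces, neural recordings and stacks of blurred images have a common structure: one unknown filter is driven by many different sparse signals. In multi-channel sparse blind deconvolution (MSBD), we observe

$$y_i=\mathcal C(g)x_i,\qquad i=1,\dots,p,$$

where $\mathcal C(g)$ is the circulant matrix with first column $g\in\mathbb R^n$ and the $x_i$ are sparse. We assume that $\mathcal C(g)$ is invertible. The goal is the inverse filter up to scale and shift, that is, a vector that $\mathcal C(g)$ maps to a signed standard basis vector.

### 1.1 Gradient Descent on the Sphere

Shi and Chi [1] minimize, over the unit sphere, the preconditioned loss

$$f(h)=\frac{\mu}{p}\sum_{i=1}^p\sum_{j=1}^n\log\cosh\frac{[\mathcal C(y_i)Rh]_j}{\mu},\qquad R=\Big[\frac1{\theta np}\sum_{i=1}^p\mathcal C(y_i)^\top\mathcal C(y_i)\Big]^{-1/2},$$

where $\theta$ is the density of the inputs. Their algorithm is manifold gradient descent (MGD):

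$$h^{(k+1)}=\frac{h^{(k)}-\eta\,\partial f(h^{(k)})}{\|h^{(k)}-\eta\,\partial f(h^{(k)})\|_2},\qquad \partial f(h)=(I-hh^\top)\nabla f(h).\tag{1}$$

Their guarantee requires at least $n^{4.5}$ channels and uses $O(\log n)$ restarts. In their experiments, MGD needed no restarts, was insensitive to the condition number, and sometimes succeeded with $p<n$. They left two questions open: whether a trajectory analysis can lower the sample complexity, and why one initialization is enough.

### 1.2 From the Landscape to the Trajectory

We answer both questions. Write $s=\theta n$.

**Theorem 1 (Informal).** *Let the inputs be Bernoulli–Gaussian with $\mathrm{polylog}(n)\le s\le n/3$, and let $p\ge s^2\,\mathrm{polylog}(n)$. For every invertible filter, MGD with a fixed step size and one uniformly random initialization recovers the filter with high probability, to accuracy $\tilde O(p^{-1/2})$, in $\tilde O(s)$ iterations.*

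The scale $s^2$ has a simple explanation. In suitable units, the expected gradient moves a coordinate $v_j$ of the iterate at speed about $v_j^3/s$. At a fixed point of the sphere, the sampling error in that coordinate is about $p^{-1/2}$. If this error bound persisted along the trajectory, then for $p\gg s^2$ the largest coordinate would outgrow the others.

The difficulty is that the iterates reuse the same channels for about $s$ steps. A covering argument pays for all $n$ dimensions, while a worst-case stability bound grows exponentially in $s$. We instead view the trajectory as a function of the distribution of the channels and expand it around the true distribution. We show that the term of order $r$ has size $(\tilde O(s)/\sqrt p)^r$, entry by entry.

### 1.3 Paper Organization and Notation

Section 2 states the results and Section 3 outlines the analysis. Sections 4 and 5 discuss related work and open problems. The appendices contain the proofs.

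We write $\odot$ for the entrywise product, $\|\cdot\|$ for the operator norm, and $\mathrm D$ for a Jacobian. The vector $v_\perp$ is $v$ with its first entry set to zero. Scalar functions act entrywise on vectors. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

## 2 Main Results

**Definition 1 (Bernoulli–Gaussian model).** The entries of $x_1,\dots,x_p$ are independent. Each is standard Gaussian with probability $\theta$, and zero otherwise.

Fix a failure probability $\zeta\in(0,1)$, and set

$$N=np,\qquad L=C_0\,\zeta^{-1}\log N .$$

We assume throughout that

$$\theta\le\tfrac13,\qquad s\ge L^{C_2},\qquad p\ge s^2L^{C_2},\qquad \mu=\sqrt\theta,\qquad \eta=\frac{\alpha}{n\sqrt\theta}\quad\text{with }\alpha\in[L^{-1},c_0].\tag{2}$$

Here $C_0,C_2$ are large absolute constants and $c_0$ is a small one. The initialization $h^{(0)}$ is uniform on the sphere and independent of the data.

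### 2.1 Trajectory of the Iterates

Let $U=\mathcal C(g)(\mathcal C(g)^\top\mathcal C(g))^{-1/2}$, which is orthogonal. Let $j_\star$ be the index of the entry of $Uh^{(0)}$ with the largest magnitude. The first result says that no other coordinate ever becomes large.

**Theorem 2 (Only one coordinate grows).** *Under (2), with probability at least $1-\zeta$,*

$$\max_{j\ne j_\star}\big|[\mathcal C(g)Rh^{(k)}]_j\big|\le \frac{L^C}{\sqrt n}\qquad\text{for all }k\ge0 .$$

### 2.2 Convergence Guarantees of MGD

**Theorem 3 (Convergence without restarts).** *On the same event, there are a point $h^\star$ and a time $T_0\le C\alpha^{-1}s\log L$ such that*

$$\|h^{(k)}-h^\star\|_2\le 2(1-c\alpha)^{k-T_0}\quad\text{for }k\ge T_0,\qquad \min_\pm\|\mathcal C(g)Rh^\star\pm e_{j_\star}\|_2\le\frac{L^C}{\sqrt p}.$$

Thus $Rh^\star$ lies within $L^C/(\sigma_{\min}(\mathcal C(g))\sqrt p)$ of a signed shift of the inverse filter.

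### 2.3 Comparisons to Existing Approaches

The table lists guarantees for arbitrary invertible filters. The first three rows take $\theta$ and $\kappa$ constant, as in the comparison made in [1].

| Work | Method | Channels |
|---|---|---|
| Li and Bresler [3] | perturbed MGD, $\ell_4$ loss | $\tilde O(n^9)$ |
| Qu, Li and Zhu [4] | MGD, Huber loss, rounding | $\tilde O(n^5)$ |
| Shi and Chi [1] | MGD (1), restarts | $\tilde O(n^{4.5})$ |
| Theorem 3 | MGD (1), one start, any $\kappa$ | $\tilde O(\theta^2n^2)$ |

The bound of [1] grows like $\kappa^8$ and worsens as the inputs become sparser. Ours improves with sparsity, and is sublinear in $n$ once $s\le n^{1/2-c}$. The iteration bound drops from at least $n^{4.5}$ to $\tilde O(s)$. The error bound drops from $\tilde O(\kappa^4\theta^{-2}\sqrt{n/p})$ to $\tilde O(p^{-1/2})$.

We use a different smoothing parameter: [1] takes $\mu\lesssim n^{-3/4}$, whereas $\mu=\sqrt\theta$ matches the scale of the outputs at a random point. As in [1], the recovery is approximate. The additional rounding stage of [4] gives exact recovery.

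The linear program of Wang and Chi [2] uses $O(n\log^4n)$ channels, under strong restrictions on the filter and the sparsity. The recent analysis of Wang et al. [5] concerns a different model, in which all inputs share one support, and adds a search for negative curvature.

## 3 Overview of the Analysis

Set $\varepsilon=L^{-C_1}$, $K=\lceil L\rceil$ and $Q=2\lceil L^5\rceil$. The constant $C_1\ge12$ is chosen large, and $C_2$ is then chosen much larger. The generic constants $c,C$ depend on none of $C_0,C_1,C_2$.

### 3.1 Removing the Filter

Let $\xi_i=x_i/\sqrt s$ and $X_i=\mathcal C(\xi_i)$. Let $P$ be the law of $\xi_1$, and let $\hat P=p^{-1}\sum_i\delta_{\xi_i}$. For an affine combination $\nu$ of $P$ and point masses, define

$$\Gamma_\nu=\int\mathcal C(\xi)^\top\mathcal C(\xi)\,d\nu,\qquad F_\nu(v)=\int\sum_j\log\cosh[\mathcal C(\xi)v]_j\,d\nu .$$

Then $\Gamma_P=I$. With $H=\Gamma_\nu^{-1}\nabla F_\nu(v)$, put

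$$S_0=\tfrac1n\langle v,\Gamma_\nu v\rangle,\qquad S_1=\tfrac1n\langle v,\nabla F_\nu(v)\rangle,\qquad S_2=\tfrac1n\langle H,\nabla F_\nu(v)\rangle,\qquad\lambda=S_1/S_0,$$

$$\Phi_\nu(v)=\frac{(1+\alpha\lambda)v-\alpha H}{\sqrt{1+\alpha^2(S_2/S_0-\lambda^2)}}.\tag{3}$$

A hat denotes the choice $\nu=\hat P$. Since circulant matrices commute, $\mathcal C(g)R=\hat\Gamma^{-1/2}U$. In the variables

$$u_k=\sqrt n\,Uh^{(k)},\qquad v_k=\hat\Gamma^{-1/2}u_k=\sqrt n\,\mathcal C(g)Rh^{(k)},$$

the loss is $\mu\hat F(v_k)$, and (1) becomes $v_{k+1}=\hat\Phi(v_k)$. The filter no longer appears.

Write $u_0=\sigma\odot m_0$, where $m_0$ holds the magnitudes and $\sigma$ is an independent uniform sign vector. After a cyclic relabeling, $j_\star=1$. Appendix A shows that, with probability at least $1-\zeta/2$,

$$2\le m_{0,1}\le L,\qquad m_{0,1}\ge e^{1/L}\|m_{0,\perp}\|_\infty.\tag{4}$$

We fix such an $m_0$. The remaining randomness is in $\sigma$ and the channels.

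### 3.2 Pinned Population Orbits

The population map commutes with sign changes, so it suffices to follow magnitudes. The leading coordinate grows explosively, and a small error in timing changes it greatly. We therefore allow it to be corrected at a few times.

**Definition 2 (Pinned orbit).** Start from $m_0^-=m_0$, and let $m_{k+1}^-=\Phi_P(m_k)$. A time $k\ge1$ is a *pin time* in either of two cases:

- $m^-_{k,1}\ge2m_{l,1}$, where $l$ is the preceding pin time, or $0$ if there is none;
- $m^-_{l,1}\ge\sqrt s/2$ for some $l\le k$.

At a pin time, $m_k$ is $m_k^-$ with its first entry multiplied by any number in $[1-3\varepsilon,1+3\varepsilon]\cap N^{-101}\mathbb Z$. At other times, $m_k=m_k^-$.

For a pinned orbit, put

$$a_k=m_{k,1},\qquad\gamma_k=\min(a_k^2/s,1),\qquad W_k=\mathrm{diag}(m^-_{k,1},1,\dots,1).$$

Let $\Pi_k=I-e_1e_1^\top$ at pin times, and $\Pi_k=I$ otherwise.

**Lemma 1 (Population dynamics).** *Every pinned orbit has times $T_0$ and $T=T_0+\lceil L^2/\alpha\rceil\le C\alpha^{-1}s\log L$ such that the following hold up to time $T$.*

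*(a) There are at most $CL^3$ pins. Moreover $a_k\ge1$, $\|m_{k,\perp}\|_\infty\le L^C$, $|\|m_k\|_2^2/n-1|\le L^{-5}$, and $\sum_k\alpha\gamma_k\le CL^2$.*

*(b) For $k\ge T_0$, $\|m_{k,\perp}\|_2\le N^{-100}$.*

*(c) The products $J_{k,l}=\mathrm D\Phi_P(m_{k-1})\Pi_{k-1}\cdots \mathrm D\Phi_P(m_l)\Pi_l$ satisfy*

$$\|J_{k,l}\|+\|W_k^{-1}J_{k,l}W_l\|_{\infty\to\infty}\le L^C .$$

### 3.3 Expansion in the Distribution of the Channels

Fix a pinned orbit. For $\nu$ near $P$, define $v_0^-(\nu)=\Gamma_\nu^{-1/2}u_0$ and

$$v_k(\nu)=\sigma\odot m_k+\Pi_k\big(v_k^-(\nu)-\sigma\odot m_k^-\big),\qquad v_{k+1}^-(\nu)=\Phi_\nu(v_k(\nu)).$$

We track three functionals, all of which vanish at $\nu=P$:

$$\begin{aligned}
\phi_k(\nu)&=W_k^{-1}\big(\sigma\odot v_k^-(\nu)-m_k^-\big),\\
\psi_k(\nu)&=\mathcal C(\xi_0)\big(\sigma\odot\phi_k(\nu)\big)_\perp,\\
\Delta_k(\nu)&=(\alpha\gamma_k)^{-1}\big[\mathrm D\Phi_\nu(v_k(\nu))-\mathrm D\Phi_P(\sigma\odot m_k)\big]\Pi_k .
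\end{aligned}\tag{5}$$

Here $\xi_0$ is an auxiliary channel. Below, $|\cdot|$ denotes the $\ell_\infty$ norm for the first two and the operator norm for the third.

For a functional $Y$ in (5), its kernel of order $r$ is

$$Y_r(\xi_1,\dots,\xi_r)=\partial_{t_1}\cdots\partial_{t_r}Y\Big(P+\sum_{l=1}^rt_l(\delta_{\xi_l}-P)\Big)\Big|_{t=0}.$$

We measure the size of a channel by

$$M(\xi)=\max\big\{1,\ \|\mathcal C(\xi)\|,\ \sqrt s\|\xi\|_\infty,\ \|\xi\|_0/s\big\}.$$

The next lemma is the main estimate. Only the signs are random in it.

**Lemma 2 (Kernel bound).** *Let $1\le r\le K$, let $\xi_0,\dots,\xi_r$ be arbitrary vectors, and put $\Lambda=L\max_lM(\xi_l)$. Every functional in (5) with $k\le T$ satisfies*

$$\big(\mathbb E_\sigma|Y_r(\xi_1,\dots,\xi_r)|^Q\big)^{1/Q}\le(s\Lambda^C)^r .$$

Let $P_t=P+t(\hat P-P)$, and let $Y^{[r]}$ be the $r$th Taylor coefficient of $Y(P_t)$ at $t=0$. Averaging over the channels gains a factor $p^{-1/2}$ per order.

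**Lemma 3 (Taylor coefficients).** *With probability at least $1-N^{-10}$, we have $|Y^{[r]}|\le\varepsilon^r$ for all functionals in (5), all pinned orbits, all $k\le T$, all $1\le r\le K$, and all $\xi_0\in\{\xi_1,\dots,\xi_p\}$.*

### 3.4 Proof of Theorems 2 and 3

The Taylor polynomials solve the empirical recursion up to a negligible error. Choosing the pins to match the true iterates gives the following.

**Proposition 1 (Entrywise tracking).** *With probability at least $1-N^{-9}$, some pinned orbit satisfies, for all $k\le T$,*

$$\|W_k^{-1}(v_k-\sigma\odot m_k)\|_\infty\le3\varepsilon,\qquad \max_i\|X_i(v_k-\sigma\odot m_k)_\perp\|_\infty\le 3\varepsilon .$$

**Lemma 4 (Local convergence).** *On the same event, $\|v_{k,\perp}\|_\infty\le5\varepsilon$ for all $k\ge T_0$. There is a limit $u^\star=\hat\Gamma^{1/2}v^\star$ with*

$$\|u_k-u^\star\|_2\le2\sqrt n(1-c\alpha)^{k-T_0}\quad(k\ge T_0),\qquad\|v^\star-\sigma_1\sqrt n\,e_1\|_2\le L^C\sqrt{n/p}.$$

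Theorem 2 follows from Lemma 1(a) and Proposition 1 for $k\le T$, and from Lemma 4 afterwards. Theorem 3 is Lemma 4 in the original variables. The total failure probability is at most $\zeta/2+N^{-9}\le\zeta$, since (2) forces $\zeta\ge1/n$. ∎

## 4 Further Related Work

**Dictionary learning on the sphere.** The log-cosh loss and the preconditioner come from Sun, Qu and Wright [6]. Gilboa, Buchanan and Wright [7] and Bai, Jiang and Sun [8] exploit the growth of the ratio between the two largest coordinates. The same ratio drives Lemma 1. Those works pass to finite samples by uniform concentration.

**Trajectories from random initialization.** Chen, Chi, Fan and Ma [9] analyze gradient descent for phase retrieval with leave-one-out and random-sign sequences. This is the approach suggested in [1]. Ben Arous, Gheissari and Jagannath [10] study online stochastic gradient descent, where samples are not reused. Their scale of $n^3$ samples for a quartic signal agrees with $np\approx n^3$ here at constant density.

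**Tools.** Expansion in the empirical distribution goes back to von Mises [11], and the index counting in Lemma 5 is the standard moment method. We combine these with a moment inequality of Boucheron, Bousquet, Lugosi and Massart [12].

## 5 Discussions

We have shown that one run of MGD solves MSBD from $\tilde O(s^2)$ channels. Three questions remain.

- *A matching lower bound.* The calculation in Section 1.2 suggests that $s^2$ is the right scale for MGD. We do not prove that it fails below this scale.
- *Logarithmic factors.* We have not optimized the powers of $L$. The theorem is asymptotic, and does not account for the particular sample sizes in the experiments of [1], where $\theta$ is constant.
- *The nonsmooth loss.* Our expansion needs many derivatives. Whether subgradient descent on the $\ell_1$ loss has the same sample complexity is open.

## Appendix A. Prerequisites

Let $\sigma^{(j)}$ be $\sigma$ with its $j$th sign reversed.

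**Fact 1 ([12, Theorem 2]).** *For a real function $Z$ of uniform signs and $q\ge2$,*

$$\|Z-\mathbb EZ\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_j\big(Z(\sigma^{(j)})-Z(\sigma)\big)^2\Big)^{1/2}\Big\|_{L^q}.$$

**The initialization.** The vector $u_0$ is a rescaled standard Gaussian vector. Given that the second largest magnitude of that vector is $x$, the largest is distributed as $|Z|$ conditioned on $|Z|\ge x$, with $Z$ standard Gaussian. The hazard rate of $|Z|$ at $x$ is at most $x+1$. So for $x\le4\sqrt{\log n}$, the second condition of (4) fails with probability at most $C\log n/L$. Gaussian tail bounds handle larger $x$ and the first condition.

**Sizes of channels.** The variable $\|\xi\|_0$ is binomial with mean $s$. Given the support, the real and imaginary parts of each Fourier coefficient of $\xi$ are Gaussian with variance at most $\|\xi\|_0/s$. Hence

$$\|M(\xi)\|_{L^q}\le C(q+\log n)\qquad(q\ge1).\tag{6}$$

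**Lemma 5.** *Let $1\le r\le K$, and let $Z(\xi_0;\xi_1,\dots,\xi_r;\sigma)$ be a matrix of size at most $n\times n$. Suppose it has mean zero in each of $\xi_1,\dots,\xi_r$ when the other arguments are fixed. Suppose also that $(\mathbb E_\sigma\|Z\|^Q)^{1/Q}\le(A\Lambda^C)^r$, with $\Lambda$ as in Lemma 2. Then for each $i_0$, with probability at least $1-e^{-Q}$,*

$$\Big\|p^{-r}\sum_{i_1,\dots,i_r}Z(\xi_{i_0};\xi_{i_1},\dots,\xi_{i_r};\sigma)\Big\|\le\big(AL^C/\sqrt p\big)^r .$$

*Proof.* Call the average $V$, and expand $\mathbb E\,\mathrm{tr}(VV^\top)^{Q/2}$ over index sequences of length $rQ$. A term vanishes if some value other than $i_0$ occurs exactly once. Each remaining sequence uses at most $rQ/2$ values besides $i_0$, so there are at most $p^{rQ/2}(rQ)^{rQ}$ of them. By Hölder's inequality and (6), each contributes at most $np^{-rQ}(AL^C)^{rQ}$. Markov's inequality finishes the proof. ∎

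Let $\Gamma^0=p^{-1}\sum_iX_i^\top\mathrm{diag}(\mathbf 1\{\xi_i=0\})X_i$. Its mean is $(1-\theta)(I-e_1e_1^\top)$. Also $\nabla F_P(ae_1)_\perp=0$ by sign symmetry. By (6) and Lemma 5 with $r=1$, with probability at least $1-N^{-10}$ we have $\max_iM(\xi_i)\le L$ and

$$\|\hat\Gamma-I\|+\|\Gamma^0-\mathbb E\Gamma^0\|+\Big|\frac1p\sum_i\frac{\|\xi_i\|_1}{\sqrt s}-\sqrt{\frac2\pi}\Big|+\sup_{|a|\le2\sqrt n}\frac{\|\nabla\hat F(ae_1)_\perp\|_2}{\sqrt n}\le\frac{L^C}{\sqrt p}\le\varepsilon.\tag{7}$$

For the supremum, use a grid of spacing $1/N$ and the bound $0\preceq\nabla^2\hat F\preceq\hat\Gamma$.

## Appendix B. Proofs for Section 3.2

### B.1 The Population Map

We have $\mathrm{sech}^2x=\mathbb E\cos(\omega x)$, where $\omega$ has density $\omega/(2\sinh(\pi\omega/2))$. Put $\tau=\omega^2/2$. Then $\mathbb E\tau=1$ and $\mathbb E\tau^d\le(Cd)^{2d}$. Define

$$q_j=\frac{v_j^2}s,\qquad \pi_\tau=\prod_j\big(1-\theta+\theta e^{-\tau q_j}\big),\qquad B(x)=\frac1{\theta+(1-\theta)e^x}.$$

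Every row of $\mathcal C(\xi)$ has the law of $\xi$. Gaussian integration by parts therefore gives

$$[\nabla F_P(v)]_j=v_j\,\mathbb E[\mathrm{sech}^2\langle\xi,v\rangle\mid\xi_j\ne0]=v_j\,\mathbb E[\pi_\tau B(\tau q_j)].\tag{8}$$

Let $D(q)=\mathbb E[\pi_\tau(1-B(\tau q))]$ and $D_j=D(q_j)$. Let $\bar D$ and $\mathcal V$ be the mean and variance of the $D_j$ under the weights $v_j^2/\|v\|_2^2$. Then

$$[\Phi_P(v)]_j=v_j\,\frac{1+\alpha(D_j-\bar D)}{\sqrt{1+\alpha^2\mathcal V}}.\tag{9}$$

This map preserves the Euclidean norm.

On $x\ge0$, the function $1-B$ is increasing, concave and at most $\min(x,1)$, and $-B'(x)\ge\frac23e^{-x}$. Cauchy's estimate on a unit disc gives $|B^{(d)}(x)|\le C\,d!$. If $\|v\|_2^2\le2n$, then Jensen's inequality gives $e^{-2\tau}\le\pi_\tau\le1$. Consequently $D$ is increasing and concave, and

$$c\min(q,1)\le D(q)\le\min(q,1),\qquad D'(q)\ge c\quad(q\le1).\tag{10}$$

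Now let $v$ be nonnegative with $\|v\|_2^2\in[n/2,2n]$. Since $|\partial_l\pi_\tau|\le2\tau v_l/n$,

$$\partial_lD_j=\mathbf 1\{j=l\}\,2v_jD'(q_j)/s+O(D_jv_l/n).$$

Concavity gives $q_jD'(q_j)\le D_j$. It follows that $|\partial_l\bar D|+|\partial_l\mathcal V|\le Cv_l(D_l+\bar D)/n$. Differentiating (9) yields

$$\big|[\mathrm D\Phi_P]_{jl}-b_j\mathbf 1\{j=l\}\big|\le C\alpha\,\frac{v_jv_l}n\,(D_j+D_l+\bar D),\qquad 0\le b_j\le1+3\alpha D_j.\tag{11}$$

### B.2 Proof of Lemma 1

We argue up to the $\lfloor L^4\rfloor$th pin, and will find that it is never reached. Until then, the pins change $\log a_k$ by at most $4\varepsilon L^4$ in total. This gives the norm bound in (a).

Write $\ell=\|m_\perp\|_\infty$, $q_*=\ell^2/s$ and $G=\log(a/\ell)$, omitting the time index. The multipliers in (9) are ordered like the coordinates. So, apart from pins, $a$ and $G$ never decrease. In particular $a\ge1$, $\gamma\ge1/s$ and $G\ge1/(2L)$. One application of $\Phi_P$ has the following effects:

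- $G$ increases by at least $\alpha(D_1-D(q_*))/2$;
- $\log a$ increases by at most $\alpha\gamma$;
- $\log\ell$ increases by at most $\alpha q_*$.

*Phase I lasts until $G$ reaches a large absolute constant $G_*$.* While $a^2\le s$, (10) shows that $\log G$ increases by at least $c\alpha\gamma$ per step. The pins change $\log G$ by at most $1$ in total. Thus $\sum\alpha\gamma\le C\log L$ over this phase. It follows that $\ell\le a\le L^C$, so indeed $a^2\le s$ throughout.

*Phase II lasts until $a^2>\|m\|_2^2/2$.* Assume inductively that $\ell\le L^C$. By (10), the choice of $G_*$ and the lower bound on $s$, we have $D(q_*)\le D_1/2$. Hence $\bar D\le3D_1/4$, and both $\log a$ and $G$ increase by at least $c\alpha\gamma$ per step. Over this phase, therefore,

$$\sum\alpha\gamma\le C\log n,\qquad\sum\alpha\le C(s+\log n),\qquad\sum\alpha\gamma\,\frac a{\sqrt n}\le C .$$

Also $\sum\alpha q_*\le C$. Indeed, $q_*=\gamma e^{-2G}$ while $a^2\le s$, and the later steps contribute at most $L^C\log n/s$. So $\ell$ grows by at most a constant factor, which closes the induction. Between consecutive pins in this phase, $\sum\alpha\gamma\le C$.

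*Phase III consists of the next $2\lceil L^2/\alpha\rceil$ steps.* Let $T_0$ be its midpoint. Here $\gamma=1$ and every step is pinned. Since $\varepsilon\ll\alpha$, each ratio $m_j/a$ with $j\ne1$ shrinks by a factor $1-c\alpha$ per step. This proves (b). It also shows that $\sum\alpha(q_*+\|m_\perp\|_2^2/n)\le C$ over this phase.

There are at most $C\log n$ pins of the first kind. Pins of the second kind occur only when $\gamma\ge1/5$, so there are at most $CL^2/\alpha\le CL^3$ of them. This proves (a) and the bound on $T$.

It remains to prove (c). Consider first the operator norm. By (11), Phase I contributes a factor $\exp(C\sum\alpha\gamma)\le L^C$. Phase III contributes a constant, because the first coordinate is deleted at every step.

In Phase II, let $\mathsf x$ and $\mathsf y$ be the Euclidean norms of the first coordinate and of the remaining coordinates of a propagated vector. With $\beta=q_*+\gamma a/\sqrt n$, (11) gives

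$$\mathsf x^+\le(1+C\alpha\gamma)\mathsf x+C\alpha\beta\,\mathsf y,\qquad \mathsf y^+\le(1+C\alpha\beta)\mathsf y+C\alpha\beta\,\mathsf x .$$

Each pin resets $\mathsf x$ to zero. Hence $\mathsf x$ is at most a constant times the sum of its initial value and the running maximum of $\mathsf y$. Since $\sum\alpha\beta\le C$, Gronwall's inequality shows that Phase II contributes a constant.

For the second norm, let $\|W_l^{-1}z\|_\infty\le1$. Then $\|z\|_2\le\sqrt{3n}$, so all propagated vectors have Euclidean norm at most $L^C\sqrt n$. By (11), one step multiplies coordinate $j$ by $b_j$ and adds at most $\alpha\gamma L^Cm_j$. Products of the $b_j$ are at most $L^C$: over any interval if $j\ne1$, and between pins if $j=1$. Summing the added terms, using (a) and the near monotonicity of $a$, proves (c). ∎

## Appendix C. Proofs for Section 3.3

### C.1 An Algebra of Random Fields

A *field* is a function $f(\sigma,z)\in\mathbb R^n$ that is affine in an auxiliary variable $z\in\mathbb R^n$. Fields multiply entrywise, and terms quadratic in $z$ are discarded. The variable $z$ serves only to extract Jacobians.

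Let $\nabla f(\sigma)$ be the $n\times2n$ matrix whose first $n$ columns are $f(\sigma^{(j)},0)-f(\sigma,0)$, and whose last $n$ columns form the Jacobian in $z$.

A *series* is $f=\sum_{I\subset[r]}t^If_I$, where the $f_I$ are fields and $t_l^2=0$. For $\rho>0$ and $W=W_k$, define

$$[\![f]\!]_W=\sum_I\rho^{|I|}\,\Big\|\ \|f_I(\sigma,0)\|_\infty+\|W\nabla f_I(\sigma)\|\ \Big\|_{L^{KQ/|I|}(\sigma)},$$

with the $L^\infty$ norm when $I=\emptyset$. Write $[\![f]\!]$ for the same norm with $W=I$, and $[\![f]\!]_\nabla$ for the seminorm that keeps only its gradient term.

A series is *odd* or *even* if it has that parity in $\sigma$ at $z=0$. It is *infinitesimal* if it vanishes at $t=0$, $z=0$. In that case $f^{K+2}=0$, so all Taylor expansions below terminate.

We use four rules.

**(R1)** $[\![f\odot f']\!]_W\le[\![f]\!]_W[\![f']\!]_W$, and likewise for $[\![\cdot]\!]$.

The discrete product rule has the two usual terms and the entrywise product of the two difference matrices. Bound the last by Schur's inequality $\|A\odot A'\|\le\|A\|\|A'\|$, using $W\succeq I$. Then apply Hölder's inequality.

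**(R2)** The constant vector $\mathrm{av}(f)=n^{-1}(\sum_jW_{jj}^2f_j)\mathbf 1$ satisfies $[\![\mathrm{av}(f)]\!]_W\le3[\![f]\!]_W$.

This holds because $\sum_jW_{jj}^2\le3n$.

**(R3)** $[\![\sigma\odot f]\!]\le3[\![f]\!]$, $\ [\![W^{-1}f]\!]_W\le[\![f]\!]$, and $[\![f_\perp]\!]\le[\![f]\!]_W$.

For the first, multiplication by $\sigma$ adds to the gradient a diagonal matrix with entries $-2\sigma_jf_j(\sigma^{(j)},0)$. The other two are immediate.

**(R4)** A deterministic matrix $A$ satisfies $[\![Af]\!]_\nabla\le\|A\|[\![f]\!]_\nabla$. If $f$ is odd and infinitesimal, then $[\![f]\!]\le L^C[\![f]\!]_\nabla$.

For the second claim, each entry of each coefficient has mean zero. Apply Fact 1 with $q=KQ/|I|$, and note that $n^{1/q}\le e$.

Rule (R4) is where the random initialization is used. It lets a convolution matrix act on $\ell_\infty$ at roughly the cost of its Euclidean operator norm.

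### C.2 One Step

Fix a time $k$ and omit it from the notation. Let $\nu=P+\sum_lt_l(\delta_{\xi_l}-P)$.

**Lemma 6.** *There is an absolute constant $C'$ with the following property. Let $\phi$ be even and infinitesimal, with $\Pi\phi=\phi$ and $[\![\phi]\!]_W+s\rho\le\Lambda^{-C'}$. Put $v=\sigma\odot(m+W\phi)$ and*

$$E=\sigma\odot\Phi_\nu(v)-\Phi_P(m)-\mathrm D\Phi_P(m)W\phi .$$

*Then $[\![W^{-1}E]\!]_W\le\alpha\gamma\Lambda^{C'}\big([\![\phi]\!]_W^2+s\rho\big)$.*

*Proof. Step 1: the population remainder.* The increment of $q_j$ is $(W_{jj}^2/s)\phi'_j$, where

$$\phi'=2(W^{-1}m)\odot\phi+\phi\odot\phi .$$

The vector $W^{-1}m$ has entries at most $L^C$. For every coordinate not fixed by a pin, $W_{jj}^2/s\le\gamma\le1$.

It follows that $1-B(\tau q_j)$ is a series in $\phi'_j$ whose coefficient of degree $d$ is at most $C\gamma(1+\tau)^{d+1}$. Moreover,

$$\frac d{dx}\log(1-\theta+\theta e^{-x})=-\theta B(x),\qquad \frac\theta s=\frac1n .$$

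So the increment of $\log\pi_\tau$ is $\mathrm{av}$ applied to a series in $\phi'$ with coefficients at most $C\tau^d$.

Exponentiate, multiply, and average over $\tau$, recalling that $d\le K+1$. By (R1) and (R2), the part of $(D_j)_j$ of degree $d$ in $\phi$ has norm at most

$$\gamma\,L^{C(d+1)}[\![\phi]\!]_W^d.\tag{12}$$

The multiplier in (8) obeys the same bound without the factor $\gamma$.

The quantities $\bar D$ and $\mathcal V$ are formed from $D$ and $W^{-1}m+\phi$ by products, the operation $\mathrm{av}$, and division by a series with constant term close to $1$. In (9), every term of $\Phi_P(m+W\phi)-(m+W\phi)$ contains a factor $\alpha$ and a factor $D$. Summing the terms of degree at least two gives

$$[\![W^{-1}\big(\Phi_P(m+W\phi)-\Phi_P(m)-\mathrm D\Phi_P(m)W\phi\big)]\!]_W\le\alpha\gamma L^C[\![\phi]\!]_W^2.\tag{13}$$

*Step 2: one channel.* Let $X=\mathcal C(\xi)$, $M=M(\xi)$ and $\Theta=\sqrt{s\gamma}=\min(a,\sqrt s)$. Decompose $Xv=o+o'+\sigma_1o''$, where

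$$o=X(\sigma\odot m),\qquad o'=X(\sigma\odot\phi_\perp),\qquad o''=a\phi_1\xi .$$

By (R3) and (R4), $[\![o']\!]\le L^CM[\![\phi]\!]_W$. Either $o''=0$ or $a\le\sqrt s$. Therefore

$$[\![o'']\!]\le M[\![\phi]\!]_W,\qquad[\![\sigma_1o'']\!]\le C\Theta M[\![\phi]\!]_W .$$

Since $\sigma_1^2=1$, each term of a binomial expansion needs at most one factor $\sigma_1o''$. Thus

$$[\![(o'+\sigma_1o'')^d]\!]\le\Theta\,\big(L^CM[\![\phi]\!]_W\big)^d .$$

Next consider the field $\tanh^{(d)}(o)/d!$. Its entries are at most $2$, by Cauchy's estimate.

Reversing $\sigma_j$, for $j\ne1$, changes $o_i$ by $-2\sigma_jm_jX_{ij}$. The first-order part of the resulting difference matrix is $X$ multiplied on both sides by diagonal matrices of norm at most $L^C$. The remainder has entries at most $L^CX_{ij}^2$, so its row and column sums are at most $L^CM^2$.

Reversing $\sigma_1$ changes $o$ by at most $2aM$ in Euclidean norm, and changes at most $Ms$ entries. The corresponding column thus has norm at most $L^CM\Theta$. Altogether,

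$$[\![\tanh^{(d)}(o)/d!]\!]\le\Theta L^CM^2 .$$

Hence the part of $X^\top\tanh(Xv)$ of degree $d$ in $\phi$ has seminorm at most $s\gamma(LM)^{C(d+1)}[\![\phi]\!]_W^d$. Apply this with $\xi=\xi_l$, and also average it over $\xi\sim P$ using (6). We obtain

$$[\![\nabla F_{\delta_{\xi_l}}(v)]\!]_\nabla+[\![\nabla F_P(v)]\!]_\nabla\le s\gamma\Lambda^C.\tag{14}$$

*Step 3: changing the distribution.* Define

$$Z_1=\nabla F_\nu(v)-\nabla F_P(v),\qquad Z_2=H-\nabla F_P(v),\qquad Z_3=(\Gamma_\nu-I)(v-\sigma_1ae_1).$$

These series are odd and infinitesimal. Multiplication by $\Gamma_\nu-I$ changes $[\![\cdot]\!]_\nabla$ by a factor at most $\rho\Lambda^C$. Also $[\![v-\sigma_1ae_1]\!]\le\Theta L^C$. By (14), the Neumann series for $\Gamma_\nu^{-1}$, and (R4),

$$[\![Z_1]\!]+[\![Z_2]\!]+[\![Z_3]\!]\le\rho s\gamma\Lambda^C.\tag{15}$$

Replacing $P$ by $\nu$ changes $nS_0$, $nS_1$ and $nS_2$ by, respectively,

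$$a^2(\Gamma_\nu-I)_{11}+\langle v+\sigma_1ae_1,Z_3\rangle,\qquad\langle v,Z_1\rangle,\qquad\langle\nabla F_P(v),Z_1+Z_2\rangle+\langle Z_1,Z_2\rangle .$$

To bound these, use the identity

$$n^{-1}\langle f,f'\rangle\mathbf 1=\mathrm{av}\big(W^{-1}(\sigma\odot f)\odot W^{-1}(\sigma\odot f')\big).$$

By Step 1, $[\![W^{-1}(\sigma\odot f)]\!]_W\le L^C$ when $f$ is $v$, $\sigma_1ae_1$ or $\nabla F_P(v)$. So (15) and (R1)–(R3) show that each $S_i$ changes by at most $\rho s\gamma\Lambda^C$ in $[\![\cdot]\!]_W$.

Finally, (3) has the form $v+\alpha(\chi_1v-\chi_2H)$. The functions $\chi_1,\chi_2$ of $(S_0,S_1,S_2)$ are analytic and bounded on a fixed neighborhood of the values at $(m,P)$, uniformly in $\alpha\le c_0$. Therefore

$$[\![W^{-1}\big(\sigma\odot(\Phi_\nu(v)-\Phi_P(v))\big)]\!]_W\le\alpha\rho s\gamma\Lambda^C .$$

Adding (13) proves the lemma. ∎

### C.3 Proof of Lemma 2

Regard $\phi_k(\nu)$ as a series. It is infinitesimal, and it is even because $\Phi_\nu$ is odd. The binomial series for $\Gamma_\nu^{-1/2}$, together with (4), (R3) and (R4), gives $[\![\phi_0]\!]_{W_0}\le\rho\Lambda^C$.

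Let $E_l$ be the remainder in Lemma 6 for the input $\Pi_l\phi_l$. Then

$$W_k\phi_k=J_{k,0}W_0\phi_0+\sum_{l<k}J_{k,l+1}E_l .$$

The matrices $J_{k,l}$ do not depend on $\sigma$. The two bounds in Lemma 1(c) therefore control the two parts of the norm. Consecutive weights differ by at most a factor of two, and $\sum_l\alpha\gamma_l\le CL^2$. So, as long as Lemma 6 applies,

$$[\![\phi_k]\!]_{W_k}\le\Lambda^C\Big(\max_{l<k}[\![\phi_l]\!]_{W_l}^2+s\rho\Big).$$

Take $\rho=\Lambda^{-C''}/s$ with $C''$ large. By induction, $[\![\phi_k]\!]_{W_k}\le2\Lambda^Cs\rho\le\Lambda^{-C'}/4$ for all $k\le T$.

The kernel is the coefficient of $t_1\cdots t_r$, so its $L^Q$ norm is at most $\rho^{-r}$. This proves the claim for $\phi_k$. Rules (R3) and (R4) give it for $\psi_k$.

For $\Delta_k$, apply Lemma 6 to $\Pi_k(\phi_k+\beta W_k^{-1}z)$ with $\beta=\Lambda^{-C'}/4$. The Jacobian of $E$ in $z$ equals

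$$\beta\alpha\gamma_k\,\mathrm{diag}(\sigma)\,\Delta_k(\nu)\,\mathrm{diag}(\sigma).$$

The norm $[\![W_k^{-1}E]\!]_{W_k}$ controls this Jacobian. So the kernel of $\Delta_k$ has $L^Q$ norm at most $\Lambda^C\rho^{-r}$. ∎

### C.4 Proof of Lemma 3

Each functional depends on $\nu$ only through $\Gamma_\nu$ and $F_\nu$, which are affine in $\nu$. By the chain rule, $Y_r$ is multilinear in the directions $\delta_{\xi_l}-P$. Each direction enters through its integrals against $\mathcal C(\xi)^\top\mathcal C(\xi)$ and against finitely many derivatives of the loss at the points $\sigma\odot m_k$. Hence $Y_r$ has mean zero in each argument, and

$$Y^{[r]}=\frac1{r!\,p^r}\sum_{i_1,\dots,i_r}Y_r(\xi_{i_1},\dots,\xi_{i_r}).$$

Apply Lemma 5 with $A=s$ to $\Delta_k$ and to each entry of $\phi_k$ and $\psi_k$. By (2), $sL^C/\sqrt p\le\varepsilon$.

A pinned orbit is determined by at most $CL^3$ grid values. The union bound therefore runs over at most $e^{CL^4}$ events, each of probability at most $e^{-Q}$. ∎

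## Appendix D. Proofs for Section 3.4

We work on the intersection of the events of Lemma 3 and (7).

### D.1 Proof of Proposition 1

Fix a pinned orbit. Let $\tilde v_k(t)$ and $\tilde v_k^-(t)$ be the Taylor polynomials of degree $K$ of $v_k(P_t)$ and $v_k^-(P_t)$. We omit the argument when $t=1$. By Lemma 3, $\tilde v_k$ satisfies both inequalities of the proposition, with $2\varepsilon$ in place of $3\varepsilon$.

*Step 1: the Taylor remainders.* We claim that $\|\tilde v_0-v_0\|_2\le N^{-100}$ and

$$\begin{aligned}
\|\hat\Phi(\tilde v_k)-\tilde v_{k+1}^-\|_2&\le N^{-100},\\
\big\|[\mathrm D\hat\Phi(\tilde v_k)-\mathrm D\Phi_P(\sigma\odot m_k)]\Pi_k\big\|&\le2\varepsilon\alpha\gamma_k+N^{-100}.
\end{aligned}\tag{16}$$

The bound on $\tilde v_0$ follows from the binomial series and (7).

For (16), fix $t_0\in[0,1]$ and use the submultiplicative norm

$$|f|_*=\sum_{d\le K+1}2^d\,\frac{|f^{(d)}(t_0)|}{d!},$$

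built on any of the relevant vector or matrix norms. The Taylor polynomials of $\phi_k$ and $\psi_k$ have $\ell_\infty$-based norm at most $6\varepsilon$. So $X_i(\tilde v_k(t)-\sigma\odot m_k)$ has norm at most $CL\varepsilon$, and $\tanh(X_i\tilde v_k(t))$ has norm at most $2$. These bounds hold with the maximum over $i$ taken inside each coefficient.

For any vectors $w_i$, the Cauchy–Schwarz inequality gives

$$\Big\|\frac1p\sum_iX_i^\top w_i\Big\|_2\le\|\hat\Gamma\|^{1/2}\max_i\|w_i\|_2 .$$

Thus $\nabla\hat F(\tilde v_k(t))$ has $\ell_2$-based norm at most $C\sqrt n$.

The same holds for $\nabla F_P(\tilde v_k(t))$. To see this, repeat the expansion that led to (12), now around $\tilde v_k(t_0)$ and in the norm $|\cdot|_*$. The multiplier in (8) has constant term in $[0,1]$, and its other terms sum to at most $L^C\varepsilon$.

Consequently, along $(\tilde v_k(t),P_t)$, the norms of $\Gamma_{P_t}-I$ and $S_0-1$ are at most $1/10$, and those of $S_1,S_2$ are at most $C$. Since $\alpha\le c_0$, the series for the inverses and the square root in (3) converge in this norm. So $\Phi_{P_t}(\tilde v_k(t))$ has norm at most $N^C$. The same bound holds for $\mathrm D\Phi_{P_t}(\tilde v_k(t))$, since one more derivative produces expressions of the same kinds with polynomially bounded prefactors.

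The Taylor remainders of degree $K$ at $t=1$ are therefore at most $N^C2^{-K}\le N^{-100}$. The Taylor polynomial of the first function is $\tilde v_{k+1}^-(t)$. That of the second, multiplied by $\Pi_k$, is controlled by the bound on $\Delta_k$ in Lemma 3. This proves (16).

*Step 2: choosing the pins.* We construct the orbit inductively so that $d_k=v_k-\tilde v_k^-$ satisfies $\|d_k\|_2\le N^{-90}$. Note that $\tilde v_k^-$ depends only on the pins before time $k$.

Suppose the bound holds at a pin time $k$. Then $\sigma_1v_{k,1}/m^-_{k,1}$ is within $2\varepsilon+N^{-90}$ of $1$. So some permitted factor makes $|v_{k,1}-\sigma_1a_k|\le N^{-100}$, and we choose it. At every time, then,

$$v_k-\tilde v_k=\Pi_kd_k+O(N^{-100}).$$

The first two derivatives of $\hat\Phi$ are at most $L^C$ near $\tilde v_k$. By (16),

$$d_{k+1}=\mathrm D\Phi_P(\sigma\odot m_k)\Pi_kd_k+O\big(\varepsilon\alpha\gamma_k\|d_k\|_2+L^CN^{-100}\big).$$

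Products of the leading matrices are conjugates of the $J_{k,l}$ by $\mathrm{diag}(\sigma)$. Lemma 1 gives

$$\|d_{k+1}\|_2\le L^C\varepsilon N^{-90}+L^CTN^{-100}\le N^{-90}.$$

This completes the induction, and the proposition follows. ∎

### D.2 Proof of Lemma 4

Define

$$\mathcal U=\Big\{v:\ \langle v,\hat\Gamma v\rangle=n,\ \ \sigma_1v_1>0,\ \ \|v_\perp\|_\infty\le5\varepsilon,\ \ \max_i\|X_iv_\perp\|_\infty\le5\varepsilon\Big\}.$$

By Proposition 1 and Lemma 1(b), the iterates with $T_0\le k\le T$ satisfy these conditions with $4\varepsilon$ in place of $5\varepsilon$.

On $\mathcal U$, the inequality $x\tanh x\le|x|$ and (7) give

$$0\le\lambda\le\frac1{np}\sum_i\|X_iv\|_1\le\sqrt{2\theta/\pi}+C\varepsilon\le\tfrac12 .$$

Wherever $\xi_i$ vanishes, $X_iv$ agrees with $X_iv_\perp$. Hence, at any $v$ with $\max_i\|X_iv_\perp\|_\infty\le5\varepsilon$,

$$\nabla^2\hat F(v)\succeq\mathrm{sech}^2(5\varepsilon)\,\Gamma^0\succeq\tfrac23(I-e_1e_1^\top)-C\varepsilon I.\tag{17}$$

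*Contraction.* In the variable $u=\hat\Gamma^{1/2}v$, let $\tilde F(u)=\hat F(v)$. Then $0\preceq\nabla^2\tilde F\preceq I$, and $\lambda(u)=\langle u,\nabla\tilde F(u)\rangle/n$ is $(2/\sqrt n)$-Lipschitz on the sphere of radius $\sqrt n$. The update before normalization is

$$\Psi(u)=(1+\alpha\lambda(u))u-\alpha\nabla\tilde F(u).$$

Its norm is at least $\sqrt n$, so the normalization does not increase distances.

Let $u,u'$ correspond to points of $\mathcal U$, and put $d=u-u'$. Both points lie within $C\varepsilon\sqrt n$ of $\sigma_1\sqrt ne_1$, and $d$ is orthogonal to $u+u'$. Hence $|d_1|\le C\varepsilon\|d\|_2$. By (17),

$$\langle d,\nabla\tilde F(u)-\nabla\tilde F(u')\rangle\ge0.6\|d\|_2^2 .$$

Using $\langle u',d\rangle=-\|d\|_2^2/2$, we obtain

$$\|\Psi(u)-\Psi(u')\|_2^2\le\big(1+2\alpha(0.5-0.6+C\varepsilon)+16\alpha^2\big)\|d\|_2^2\le(1-c\alpha)^2\|d\|_2^2 .$$

Successive steps therefore shrink geometrically from time $T_0$, and have length at most $N^{-100}$ by time $T$. While the iterates remain in $\mathcal U$, their total further movement is at most $N^{-100}/(c\alpha)$. This is too small to leave $\mathcal U$. They converge to a fixed point $v^\star\in\mathcal U$ at the stated rate.

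*Accuracy.* Write $v^\star=ae_1+b$ with $b=v^\star_\perp$. At a fixed point, $\nabla\hat F(v^\star)=\lambda\hat\Gamma v^\star$. By (17) and (7),

$$0.6\|b\|_2^2\le\langle\nabla\hat F(v^\star)-\nabla\hat F(ae_1),b\rangle\le0.5\|b\|_2^2+L^C\sqrt{n/p}\,\|b\|_2 .$$

Thus $\|b\|_2\le L^C\sqrt{n/p}$. The constraint $\langle v^\star,\hat\Gamma v^\star\rangle=n$ and (7) give the same bound for $|a-\sigma_1\sqrt n|$. ∎
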